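# A PERIODIC ORBIT OF THE LOGARITHMIC QUADRATIC REGULARIZATION METHOD FOR PSEUDOMONOTONE EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anh's logarithmic quadratic extragradient method is known to converge when $cL<1-3\mu$. Here $c$ is the step size, $L/2$ bounds the Lipschitz type constants, and $\mu$ is the weight of the entropy term. We first show that the coefficient 3 can be replaced by 2. Next, we show that it cannot be replaced by any number below 1. For every $K\in(0,1)$ and all sufficiently small $\mu$, we construct a smooth pseudomonotone problem with a unique solution, in dimension $O(\mu^{-3/5})$, on which the method with $cL=1-K\mu$ has a periodic orbit. For the logarithmic kernel of Auslender, Teboulle and Ben-Tiba, the construction works for every $K\in(0,3)$. As $\mu\to0$, the constants 1 and 3 are exact among runs whose coordinates undergo small relative changes.

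## 1. Introduction

Let $C=\mathbb R^n_+$, and let $f:C\times C\to\mathbb R$ vanish on the diagonal. We study the equilibrium problem [6]

$$\text{find } x^*\in C \text{ with } f(x^*,y)\ge 0\quad\forall y\in C.\tag{EP}$$

Suppose that $f$ is pseudomonotone and satisfies Mastroeni's Lipschitz type condition [8] with constants $\bar c_1,\bar c_2\le L/2$. Under the usual convexity and continuity assumptions, the Euclidean extragradient method converges for step sizes $c$ with $cL<1$ [13].

Following [3, 4], Anh [2] added an entropy term of weight $\mu$ to the squared distance, which keeps the iterates in the interior of $C$. His convergence theorem [2, Theorem 3.4] requires $cL<1-3\mu$. Nguyen, Strodiot and Nguyen [9] treated a class of such kernels, again under a bound that decreases linearly with the weight. Related regularizations of the exact proximal method are studied in [11].

It is natural to suspect that this loss comes only from the proofs. Near an interior solution the method behaves like the Euclidean one with the shorter step $c/(1+\mu)$, which suggests that the entropy term should permit longer steps. Known divergence examples for related methods use linear or non-monotone operators in the Euclidean setting [1, 7, 12]. We know of no earlier example showing that the interior method needs $cL$ to stay a distance of order $\mu$ below 1 on pseudomonotone problems.

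In this paper we give such an example. Let $\theta^*(\mu)$ be the supremum of the numbers $\theta$ such that $cL\le\theta$ guarantees convergence, in every dimension, under the assumptions of [2]. We prove that

$$1-2\mu\ \le\ \theta^*(\mu)\ \le\ 1-\mu+o(\mu)\qquad(\mu\to0).$$

The upper bound is the main result. It comes from a periodic orbit for a smooth bifunction.

Section 2 recalls the algorithm. In Section 3 we give a sufficient condition for convergence. Section 4 contains the construction of the periodic orbit. In the last section we apply both results to the entropy and logarithmic kernels.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $\mathbf 1=(1,\dots,1)^T$. Inequalities between vectors are understood coordinatewise.

**Definition 2.1.** The bifunction $f$ is called

(i) *pseudomonotone* if $f(x,y)\ge0$ implies $f(y,x)\le0$ for all $x,y\in C$;

(ii) *Lipschitz with constants* $\bar c_1,\bar c_2$ if

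$$f(x,y)+f(y,z)\ge f(x,z)-\bar c_1\|y-x\|^2-\bar c_2\|z-y\|^2\quad\forall x,y,z\in C.\tag{2.1}$$

The assumptions of [2, Theorem 3.4], together with solvability, are the following.

**(A)** $f$ is pseudomonotone, satisfies (2.1) and is lower semicontinuous on $C\times C$. Each $f(x,\cdot)$ is convex and subdifferentiable on $C$, each $f(\cdot,y)$ is upper semicontinuous, and (EP) has a solution.

By a *kernel* we mean a smooth convex function $h$ on $(0,\infty)$ with $h(1)=0$, $h'(0^+)=-\infty$ and

$$1-\frac1s\le h'(s)\le s-1\quad\forall s>0.\tag{2.2}$$

Condition (2.2) is taken from [4]. It gives $h'(1)=0$ and $h''(1)=1$. We set

$$\kappa:=-h'''(1).$$

The *entropy kernel* $h(s)=s\log s-s+1$ of [2] has $\kappa=1$. The *logarithmic kernel* $h(s)=s-\log s-1$ of [3] has $\kappa=2$.

For $\mu>0$ and $x,y>0$, put

$$d(y,x)=\frac12\|y-x\|^2+\mu\sum_{l=1}^nx_l^2\,h\Big(\frac{y_l}{x_l}\Big),\qquad \nabla_1d(y,x)_l=y_l-x_l+\mu x_lh'\Big(\frac{y_l}{x_l}\Big).$$

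With the entropy kernel, the following is Algorithm 3.1 of [2]. We omit its stopping test, since $y^k=x^k$ implies $x^{k+1}=x^k$.

**Algorithm 2.2.**

*Step 0.* Take $x^0>0$ and step sizes $c_k>0$. Set $k:=0$.

*Step 1.* Compute $y^k=\operatorname{argmin}\{c_kf(x^k,y)+d(y,x^k):y>0\}$.

*Step 2.* Compute $x^{k+1}=\operatorname{argmin}\{c_kf(y^k,y)+d(y,x^k):y>0\}$.

*Step 3.* Increase $k$ by one and return to Step 1.

Both programs are strongly convex, and their minima are attained because $h'(0^+)=-\infty$. Their solutions are characterized by

$$-\nabla_1d(y^k,x^k)\in c_k\partial_2f(x^k,y^k),\qquad-\nabla_1d(x^{k+1},x^k)\in c_k\partial_2f(y^k,x^{k+1}).\tag{2.3}$$

## 3. A larger range of step sizes

We follow the Fejér argument of [2, 9], but estimate the two kernel terms together. Define

$$Q(r,s)=s^2-1-2sh'(s)+2(s-r)h'(r),\qquad r,s>0.$$

We call iteration $k$ *$K$-admissible* if

$$Q(r,s)\le K\big[(r-1)^2+(s-r)^2\big]\tag{3.1}$$

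holds at $(r,s)=(y^k_l/x^k_l,\ x^{k+1}_l/x^k_l)$ for every $l$.

**Lemma 3.1.** *Assume (A), and let $x^*$ solve (EP). If iteration $k$ is $K$-admissible, then*

$$\begin{aligned}(1+\mu)\big(\|x^{k+1}-x^*\|^2-\|x^k-x^*\|^2\big)\le{}&-(1-K\mu-2c_k\bar c_1)\|y^k-x^k\|^2\\&-(1-K\mu-2c_k\bar c_2)\|x^{k+1}-y^k\|^2.\end{aligned}$$

*Proof.* Write $x,y,z,c$ for $x^k,y^k,x^{k+1},c_k$. Pseudomonotonicity gives $f(y,x^*)\le0$. Hence, by (2.3),

$$\langle\nabla_1d(z,x),z-x^*\rangle\le-cf(y,z),\qquad c\,[f(x,y)-f(x,z)]\le\langle\nabla_1d(y,x),z-y\rangle .$$

Combining these with (2.1), we obtain

$$2\langle\nabla_1d(z,x),z-x^*\rangle-2\langle\nabla_1d(y,x),z-y\rangle\le2c\bar c_1\|y-x\|^2+2c\bar c_2\|z-y\|^2.\tag{3.2}$$

The quadratic part of $d$ contributes

$$\|z-x^*\|^2-\|x-x^*\|^2+\|y-x\|^2+\|z-y\|^2$$

to the left side of (3.2). With $r=y_l/x_l$ and $s=z_l/x_l$, the $l$-th kernel term contributes $\mu$ times

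$$2x_l\big[h'(s)(z_l-x_l^*)-h'(r)(z_l-y_l)\big].$$

Since $x_l^*\ge0$ and $h'(s)\le s-1$, this expression is at least

$$(z_l-x_l^*)^2-(x_l-x_l^*)^2-x_l^2Q(r,s).$$

Summing over $l$ and using (3.1) proves the lemma. ∎

**Theorem 3.2.** *Assume (A). Suppose that $\inf_k c_k>0$, that all sufficiently late iterations are $K$-admissible, and that*

$$\sup_k\,2c_k\max\{\bar c_1,\bar c_2\}<1-K\mu.$$

*Then $\{x^k\}$ converges to a solution of (EP).*

*Proof.* By Lemma 3.1, the sequence $\|x^k-x^*\|$ is eventually nonincreasing for every solution $x^*$, and $\|y^k-x^k\|\to0$.

Fix $p\in C$. The two bounds in (2.2) give

$$x_lh'(y_l/x_l)(p_l-y_l)\le(y_l-x_l)(p_l-x_l)\qquad\text{for all }x,y>0.$$

Together with (2.3), this yields

$$f(x^k,p)\ge f(x^k,y^k)-c_k^{-1}\big\langle y^k-x^k,\ p-y^k+\mu(p-x^k)\big\rangle .$$

Let $\hat x$ be a cluster point of the bounded sequence $\{x^k\}$. The semicontinuity assumptions give $f(\hat x,p)\ge f(\hat x,\hat x)=0$, so $\hat x$ is a solution. Taking $x^*=\hat x$ shows that the whole sequence converges to $\hat x$. ∎

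## 4. A problem with a periodic orbit

**Theorem 4.1.** *Let $h$ be a kernel with $\kappa>\frac12$, and let $0<K<2\kappa-1$. There is $\mu_0>0$ with the following property. For every $\mu\in(0,\mu_0)$ and $c>0$, there exist a dimension $n=O(\mu^{-3/5})$, a $C^\infty$ bifunction $f$ on $\mathbb R^n_+\times\mathbb R^n_+$ and a point $x^0>0$ such that:*

*(i) $f$ satisfies (A), and $0$ is the only solution of (EP).*

*(ii) With $L=(1-K\mu)/c$,*

$$f(v_1,v_2)+f(v_2,v_3)\ge f(v_1,v_3)-L\|v_1-v_2\|\,\|v_2-v_3\|\quad\forall v_1,v_2,v_3\in C.\tag{4.1}$$

*In particular, (2.1) holds with $\bar c_1=\bar c_2=L/2$.*

*(iii) The sequence $\{x^k\}$ generated by Algorithm 2.2 with $c_k=c$ has least period $n>1$. All the ratios $y^k_l/x^k_l$ and $x^{k+1}_l/x^k_l$ equal $1+O(\mu^{3/5})$.*

In the example, each iteration shifts a bump-shaped vector cyclically by one coordinate. The bifunction has the same sign as the bifunction of a skew-symmetric affine map, which makes it pseudomonotone. Positive multiples of such maps are a known source of pseudomonotone maps [5].

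The size of the field roughly doubles between $x^k$ and $y^k$. At this rate a Euclidean step loses almost no distance from the solution, and the third order term of the kernel makes up the rest. That term also deforms the bump. We cancel the deformation exactly by tilting Step 1, using a perspective function.

Replacing $f$ by $f/c$, we may assume that $c=1$. We put $m=1+\mu$. A bar denotes the mean of a periodic function or of the coordinates of a vector.

**Lemma 4.2.** *There is a positive trigonometric polynomial $\varphi$, with nonzero first Fourier coefficient, such that*

$$\gamma:=1-\frac{\overline\varphi\cdot\overline{\varphi'^2/\varphi}}{\overline{\varphi'^2}}\qquad\text{satisfies}\qquad2\kappa\gamma-1>K.$$

*Proof.* Let $W_j=4^{-j}\binom{2j}j$ be the mean of $\cos^{2j}$. Then $W_{j-1}-W_j=W_j/(2j-1)$ and $W_j\sim(\pi j)^{-1/2}$. For $\varphi(\vartheta)=\cos^{2N}(\vartheta/2)+W_N$ we have

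$$\overline\varphi=2W_N,\qquad\overline{\varphi'^2}=\frac{N^2W_{2N}}{4N-1},\qquad\overline{\varphi'^2/\varphi}\le\frac{N^2W_N}{2N-1}.$$

Thus $1-\gamma=O(N^{-1/2})$, and it suffices to take $N$ large. ∎

We fix this $\varphi$, of degree $N$. We also fix four smooth functions, independent of $\mu$:

- a nondecreasing $\sigma$ with $\sigma(\tau+2)=\sigma(\tau)+2$ and $\sigma=0$ on $[\frac23,\frac73]$;
- a function $P$ with $0\le P'\le1$ and $P(r)=r$ on $[0,2]$, constant on $(-\infty,-\frac12]$ and on $[3,\infty)$;
- a function $\psi\ge0$ supported in $(-\frac12,\frac12)$, with $\psi(0)=1$;
- a function $\chi_0$ on $[0,\infty)$ with $\chi_0(0)=1$ and $0\le\chi_0(r)\le\max\{1-r,0\}$.

Set $D=80\sup|\chi_0'|$. From now on $\mu\to0$. The symbols $O$ and $o$ depend only on $h$ and these fixed data, and for vectors they refer to the norm.

Let $n$ be the least odd integer with $n\ge\mu^{-3/5}$, and put $\varepsilon=\pi/n$ and $\eta=\mu^{19/20}$. Then

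$$\varepsilon^2=o(\mu),\qquad\mu=o(\eta),\qquad\eta\sqrt n=o(\varepsilon).\tag{4.2}$$

**The curve.** Let $S$ be the cyclic shift, $(Sv)_l=v_{l-1}$. Define

$$\xi_l(t)=\beta\,\varphi\big(\varepsilon(t-2l)\big),\qquad\beta=\big(\varepsilon^2n\,\overline{\varphi'^2}\big)^{-1/2}.$$

Then $\xi(t+2)=S\xi(t)$. For $n>2N$ we have $\|\xi'\|=1$ and $\langle\xi',\mathbf 1\rangle=0$. Each $\xi_l$ is of exact order $\varepsilon^{-1}n^{-1/2}$, and $\xi_l^{(j)}=O(\varepsilon^{j-1}n^{-1/2})$ for $j=1,2,3$.

The vectors $g_j=(e^{-2\mathrm ij\varepsilon l})_l$, $|j|\le(n-1)/2$, are orthogonal and satisfy $Sg_j=e^{2\mathrm ij\varepsilon}g_j$. Moreover,

$$\xi(t)=\beta\sum_{|j|\le N}\hat\varphi_je^{\mathrm ij\varepsilon t}g_j.$$

Hence the curve $\varepsilon\xi$ is congruent to a smooth closed curve independent of $n$. This curve is simple because $\hat\varphi_1\neq0$.

Let $\varrho(v)$ be the distance from $v$ to the curve $\xi$. For small $\mu$, the set $U=\{v:\varrho(v)<D+1\}$ is therefore a tubular neighbourhood. Each $v\in U$ has a unique nearest point $\xi(t(v))$, with $t(v)\in\mathbb R/2n\mathbb Z$. The functions $t$ and $\varrho^2$ are smooth on $U$, and

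$$\nabla t(v)=\frac{\xi'(t)}{1-\langle v-\xi(t),\xi''(t)\rangle},\qquad\nabla\varrho^2(v)=2(v-\xi(t))\perp\xi'(t).\tag{4.3}$$

**The matrix.** Define $B$ by $Bg_j=\mathrm i\omega_jg_j$, where

$$\omega_j=\tfrac12\sin(2j\varepsilon)\quad(|j|\le N),\qquad\omega_j=\varepsilon\operatorname{sign}j\quad(|j|>N).$$

The matrix $B$ is real and skew-symmetric, commutes with $S$, and has kernel $\mathbb R\mathbf 1$. We have $\|B\|=O(\varepsilon)$, and its pseudoinverse satisfies $\|B^+\|=O(\varepsilon^{-1})$.

Since $\omega_j=j\varepsilon+O(\varepsilon^3)$ for $|j|\le N$, and $e^{\mathrm i\vartheta}=1+\mathrm i\sin\vartheta-\frac12\sin^2\vartheta+O(\vartheta^4)$, we get

$$B\xi=\xi'+O(\varepsilon^2),\qquad S\xi=(I+2B+2B^2)\xi+O(\varepsilon^3).\tag{4.4}$$

Put $x=\xi(0)$, $z=Sx$ and $T=\xi'(0)$. The next lemma supplies the intermediate point of an iteration from $x$ to $z$.

**Lemma 4.3.** *For small $\mu$ there are a positive multiple $q$ of $\mathbf 1$, vectors $y>0$ and $a_0>0$, and a number $\lambda$, such that the map $V(v)=Bv-q$ satisfies*

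$$\nabla_1d(y,x)=\lambda V(x)+a_0,\qquad\nabla_1d(z,x)=2mV(y).\tag{4.5}$$

*Moreover, $q=O(\mu\varepsilon)$, $a_0=o(\varepsilon)$, $a_0\perp T$, $y-x=T+O(\varepsilon)$, $\varrho(y)=O(\varepsilon)$, and*

$$\lambda=m(1+\kappa\gamma\mu)+o(\mu),\qquad t(y)=1+\kappa\gamma\mu+o(\mu).\tag{4.6}$$

*All the ratios $y_l/x_l$ and $z_l/x_l$ equal $1+O(\varepsilon)$.*

*Proof.* Write

$$\nabla_1d(v,x)=m(v-x)-\mu E(v),\qquad E(v)_l=v_l-x_l-x_lh'(v_l/x_l).$$

If $\max_l|v_l-x_l|=O(n^{-1/2})$, then $v_l/x_l=1+O(\varepsilon)$, and Taylor's formula gives

$$E(v)_l=\frac\kappa2\,\frac{(v_l-x_l)^2}{x_l}\,(1+O(\varepsilon)),\qquad E(v)=O(\varepsilon).\tag{4.7}$$

Let $E=E(z)$. Then $\overline E>0$ and $E_l=2\kappa T_l^2/x_l+O(\varepsilon^2n^{-1/2})$. Passing from Riemann sums to integrals, we find

$$\langle E,x-\overline x\mathbf 1\rangle=2\kappa\sum_lT_l^2\Big(1-\frac{\overline x}{x_l}\Big)+O(\varepsilon)=2\kappa\gamma+o(1).\tag{4.8}$$

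Define

$$q=\frac{\mu}{2m}\overline E\,\mathbf 1,\qquad y=(\overline x+\eta)\mathbf 1+\frac1{2m}B^+\nabla_1d(z,x).$$

The coordinates of $\nabla_1d(z,x)$ have mean $-\mu\overline E$. Hence $By=\frac1{2m}\nabla_1d(z,x)+q$, which is the second identity in (4.5).

By (4.4),

$$y-x=T+\eta\mathbf 1-\frac\mu{2m}B^+E+O(\varepsilon^2).$$

Here $B^+E=O(1)$. Since $B^+$ is skew-symmetric, (4.4) and (4.8) give

$$\langle B^+E,T\rangle=-\langle E,B^+Bx\rangle+O(\varepsilon^2)=-2\kappa\gamma+o(1).$$

Put $s=\langle y-x,T\rangle$. Using (4.2), we obtain

$$s=1+\kappa\gamma\mu+o(\mu),\qquad y-x=sT+\eta\mathbf 1+O(\mu).\tag{4.9}$$

In particular, $\max_l|y_l-x_l|=O(n^{-1/2})$. Thus $y>0$, and (4.7) gives $\nabla_1d(y,x)=m(y-x)+O(\mu\varepsilon)$.

Since $V(x)=T+O(\varepsilon^2)$, there is a unique decomposition $\nabla_1d(y,x)=\lambda V(x)+a_0$ with $a_0\perp T$. By (4.9), it satisfies

$$\lambda=ms+o(\mu),\qquad a_0=m\eta\mathbf 1+O(\mu).$$

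Now (4.2) shows that $a_0>0$ and $a_0=o(\varepsilon)$.

Finally, let $\zeta=y-\xi(s)$. We have $\xi(s)=x+sT+\frac{s^2}2\xi''(0)+O(\varepsilon^2)$ with $\xi''(0)\perp T$. Hence $\zeta=O(\varepsilon)$ and $\langle\zeta,T\rangle=O(\varepsilon^2)$. By (4.3), $\nabla t=T+O(\varepsilon)$ on the segment from $\xi(s)$ to $y$. Therefore $\varrho(y)=O(\varepsilon)$ and $t(y)=s+O(\varepsilon^2)$. ∎

**The bifunction.** Put $\chi(v)=\chi_0(\varrho(v)^2/D^2)$, and define $\theta$ by

$$\chi(y)\big(\lambda-\mu+\theta\,t(y)\big)+\mu=2m.\tag{4.10}$$

Since $\chi(y)=1+O(\varepsilon^2)$, the estimates (4.6) give

$$\theta=m\,\frac{1-\kappa\gamma\mu}{1+\kappa\gamma\mu}+o(\mu)=1-(2\kappa\gamma-1)\mu+o(\mu).\tag{4.11}$$

We take $\mu$ so small that $\frac12\le\theta\le1$. Set

$$b(t,\tau)=\lambda-\mu+\theta P(t-\sigma(\tau)),\qquad\Phi(t,u)=-\int_0^ub(t,t+r)\,dr,\qquad\Gamma=u\Phi_u-\Phi.$$

For small $\mu$ we have

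$$\tfrac14\le b\le5,\qquad0\le b_t\le\theta,\qquad b_\tau\le0,\qquad b(t+2,\tau+2)=b(t,\tau),$$

and the derivatives of $b$ are bounded. Thus $\Phi$ is $2$-periodic in $t$, is convex in $u$, and has the sign of $-u$.

Since $|\sigma(\tau)-\tau|\le3$, the function $b(t,t+r)$ is constant on $\{r\ge6\}$ and on $\{r\le-6\}$. Hence $\Phi_t$ and

$$\Gamma(t,u)=\int_0^u\big[b(t,t+r)-b(t,t+u)\big]\,dr$$

are bounded. For $u\in[\frac23,\frac73]$ we have

$$\Gamma(0,u)=\Gamma_0:=-\theta\int_0^1\sigma(r)\,dr\ge\tfrac13,$$

because $\sigma=-2$ on $[0,\frac13]$.

Define

$$a(t)=\Gamma_0^{-1}\sum_{k\in\mathbb Z}\psi(t-2k)S^ka_0.$$

Then $a\ge0$ and $a(t+2)=Sa(t)$. Since $S^ka_0\perp\xi'(2k)$ and $\xi''=O(\varepsilon)$, we also have

$$a,\ a'=o(\varepsilon),\qquad\langle a,\xi'\rangle,\ \langle a',\xi'\rangle=O(\varepsilon^2).\tag{4.12}$$

For $v,p\in C$, put $\Delta(v,p)=\langle V(v),p-v\rangle$. For $v\in U$, put also

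$$\rho(v,p)=1+\langle a(t(v)),p-v\rangle.$$

Since $a\ge0$, $p\ge0$ and $v=O(\varepsilon^{-1})$, we have $\rho\ge\frac12$ for small $\mu$. Now define

$$f(v,p)=f_0(v,p)-\mu\Delta(v,p),\qquad f_0(v,p)=\chi(v)\,\rho\,\Phi\Big(t(v),\frac\Delta\rho\Big),\tag{4.13}$$

with $f_0(v,\cdot)=0$ for $v\notin U$.

This bifunction is smooth and vanishes on the diagonal. It is convex in $p$, because $\Delta$ and $\rho$ are affine in $p$ and the perspective of a convex function is convex [10, Section 5]. With $t=t(v)$ and $u=\Delta/\rho$, we have

$$\nabla_pf_0(v,p)=-\chi(v)\big[b(t,t+u)V(v)+\Gamma(t,u)a(t)\big].\tag{4.14}$$

The next lemma bounds the Lipschitz constant. Errors of order $\varepsilon$ would exceed $\mu$, so we have to show that they enter only quadratically.

**Lemma 4.4.** *The bifunction $f$ satisfies (4.1) with the constant $\theta+O(\varepsilon^2)$ in place of $L$.*

*Proof.* The term $-\mu\Delta$ satisfies (4.1) with constant $\mu\|B\|=O(\varepsilon^2)$. It remains to estimate

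$$\Lambda=f_0(v_1,v_3)-f_0(v_1,v_2)-f_0(v_2,v_3).$$

Put $\ell=\|v_1-v_2\|$ and $\ell'=\|v_3-v_2\|$, and assume that $\ell\ell'>0$. We shall use the bounds $\|V\|\le2$ on $U$ and

$$\|\nabla\chi\|\le\frac{\varrho}{40D}\le\frac1{40}\qquad\text{where }\varrho\le D.\tag{4.15}$$

The constants $M_1,M_2$ below are independent of $\mu$.

*Case 1: $\ell$ is large.* By (4.14), $\|\nabla_pf_0\|\le M_1$ everywhere. Hence $|\Lambda|\le2M_1\ell'\le\frac12\ell\ell'$ whenever $\ell\ge R_1:=4M_1$.

*Case 2: $\ell\le R_1$ and $\ell'$ is large.* For $v\in U$,

$$\nabla_vf_0=\rho\Phi\,\nabla\chi+\chi\big[\rho\Phi_t\nabla t+\Phi_u\nabla_v\Delta-\Gamma\nabla_v\rho\big].$$

Since $|\rho\Phi|\le5|\Delta|\le10\|p-v\|$, the first term has norm at most $\frac14\|p-v\|$. The bracket is $O(1+\varepsilon\|p-v\|)$. Thus $\|\nabla_vf_0\|\le M_2+\frac13\|p-v\|$ for small $\mu$.

Write

$$\Lambda=[f_0(v_1,v_3)-f_0(v_2,v_3)]-[f_0(v_1,v_2)-f_0(v_2,v_2)].$$

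Integrating along the segment $[v_2,v_1]$, we get

$$|\Lambda|\le\ell\big(2M_2+R_1+\tfrac13\ell'\big)\le\tfrac12\ell\ell'$$

whenever $\ell'\ge R_2:=6(2M_2+R_1)$.

*Case 3: $\ell\le R_1$ and $\ell'\le R_2$.* Let $e=(v_1-v_2)/\ell$ and $e'=(v_3-v_2)/\ell'$, and let $\partial$ denote differentiation with respect to $v$ in the direction $e$. Then

$$\Lambda=\int_0^\ell\!\!\int_0^{\ell'}H(v_2+re,\ v_2+r'e')\,dr'\,dr,\qquad H(v,p):=\partial\langle\nabla_pf_0(v,p),e'\rangle .$$

It suffices to show that $|H|\le\theta+O(\varepsilon^2)$ at these points. We may assume that $\varrho(v)\le D$, since otherwise $H=0$.

Let $\nu=\xi'(t(v))$, and let $\alpha,\alpha'$ be the norms of the components of $e,e'$ orthogonal to $\nu$. Put

$$\delta=\max\{\varrho(v)/D,\ \alpha,\ \alpha'\}\in[0,1].$$

We write $\mathcal E$ for any quantity that is $O(\varepsilon\delta+\varepsilon^2)$. By (4.3), (4.4) and the identity $\langle B\nu,\nu\rangle=0$,

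$$V(v)=\nu+\mathcal E,\qquad\partial t=\langle\nu,e\rangle+\mathcal E,\qquad\langle Be,e'\rangle=\mathcal E,\qquad\langle Be,e\rangle=0.$$

By (4.12), the inner products of $a$ and $a'$ with $e$ and $e'$ are all $\mathcal E$.

The vector $p-v=r'e'-re$ is a combination of $e$ and $e'$ with bounded coefficients. Consequently $\Delta=O(1)$ and

$$\rho=1+\mathcal E,\qquad\partial\rho=\langle a',p-v\rangle\,\partial t-\langle a,e\rangle=\mathcal E,$$

$$\partial\Delta=\langle Be,p-v\rangle-\langle V(v),e\rangle=-\langle\nu,e\rangle+\mathcal E .$$

It follows that $u=O(1)$ and $\partial u=-\langle\nu,e\rangle+\mathcal E$. Hence

$$\partial(t+u)=\mathcal E .$$

Thus, when we differentiate (4.14), the term containing $b_\tau$ is $\mathcal E$. So are $\chi b\langle Be,e'\rangle$ and $\partial(\chi\Gamma\langle a,e'\rangle)$. What remains is

$$H=-\big[\chi b_t\langle\nu,e\rangle+b\,\partial\chi\big]\langle\nu,e'\rangle+\mathcal E .$$

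Since $\nabla\chi\perp\nu$, the bound (4.15) gives $|b\,\partial\chi|\le\delta^2/8$. Therefore

$$\begin{aligned}|H|&\le\theta\Big(1-\frac{\varrho^2}{D^2}\Big)\sqrt{1-\alpha^2}\,\sqrt{1-\alpha'^2}+\frac{\delta^2}8+O(\varepsilon\delta+\varepsilon^2)\\&\le\theta\Big(1-\frac{\delta^2}2\Big)+\frac{\delta^2}8+O(\varepsilon\delta+\varepsilon^2)\\&\le\theta-\frac{\delta^2}8+O(\varepsilon\delta+\varepsilon^2)\ \le\ \theta+O(\varepsilon^2).\end{aligned}$$

Since $\theta\ge\frac12$, the three cases together prove the lemma. ∎

*Proof of Theorem 4.1.* By Lemma 4.4, (4.2) and (4.11), inequality (4.1) holds with the constant $1-(2\kappa\gamma-1)\mu+o(\mu)$. By Lemma 4.2, this is less than $1-K\mu$ for small $\mu$. This proves (ii).

We turn to (i). Smoothness and convexity were noted after (4.13). By (4.13), $f(v,p)$ has exactly the sign of $-\Delta(v,p)$. Since $B$ is skew-symmetric,

$$\Delta(v,p)+\Delta(p,v)=\langle B(v-p),p-v\rangle=0.$$

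Hence $f$ is pseudomonotone. For $v\in C\setminus\{0\}$ we have $\Delta(v,0)=\langle q,v\rangle>0$. Thus $f(v,0)<0<f(0,v)$, and $0$ is the only solution.

For (iii), we check the optimality conditions (2.3).

At $(v,p)=(x,y)$ we have $\chi=1$, $t=0$ and $u=1+o(1)$. Hence $b(0,u)=\lambda-\mu$ and $\Gamma(0,u)a(0)=a_0$. By (4.14) and (4.5),

$$\nabla_pf(x,y)=-\lambda V(x)-a_0=-\nabla_1d(y,x).$$

At $(v,p)=(y,z)$ we have $t=t(y)=1+o(1)$, so $a(t)=0$ and $\rho=1$. Also $u=\langle V(y),z-y\rangle=1+o(1)$, so $\sigma(t+u)=0$ and $b(t,t+u)=\lambda-\mu+\theta t(y)$. By (4.14), (4.10) and (4.5),

$$\nabla_pf(y,z)=-2mV(y)=-\nabla_1d(z,x).$$

Thus the choice $x^0=x$ gives exactly $y^0=y$ and $x^1=Sx$.

We have $t(Sv)=t(v)+2$, $\chi(Sv)=\chi(v)$ and $V(Sv)=SV(v)$. It follows that $f(Sv,Sp)=f(v,p)$, and clearly $d(Sp,Sv)=d(p,v)$. Therefore

$$x^k=S^kx=\xi(2k),\qquad y^k=S^ky\qquad\forall k\ge0.$$

The curve is simple and has period $2n$, so $\{x^k\}$ has least period $n$. The statement on the ratios follows from Lemma 4.3. ∎

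## 5. An application to the entropy and logarithmic kernels

For a given kernel, let $\theta^*(\mu)$ be the supremum of the numbers $\theta\ge 0$ with the following property. In every dimension, for every $f$ satisfying (A) and every $x^0>0$, Algorithm 2.2 with a constant step $c$ converges to a solution whenever $2c\max\{\bar c_1,\bar c_2\}\le\theta$.

**Corollary 5.1.** *As $\mu\to0$, the entropy kernel satisfies*

$$1-2\mu\le\theta^*(\mu)\le1-\mu+o(\mu),$$

*and the logarithmic kernel satisfies*

$$1-(2+\sqrt5)\mu\le\theta^*(\mu)\le1-3\mu+o(\mu).$$

*Proof.* The upper bounds follow from Theorem 4.1 with $\kappa=1$ and $\kappa=2$. For the lower bounds we verify (3.1) for all $r,s>0$ and apply Theorem 3.2. Put $\alpha=r-1$ and $\beta=s-r$.

For the entropy kernel,

$$Q(r,s)=(s-1)^2-2\Big[s\log\frac sr-s+r\Big]-2\big[r\log r-r+1\big].$$

Both brackets are nonnegative, so $Q\le(\alpha+\beta)^2\le2(\alpha^2+\beta^2)$.

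For the logarithmic kernel, $Q=(\alpha+\beta)^2+2\alpha\beta/r$. If $r\ge1$, the last term is at most $2|\alpha\beta|$. If $r<1$, then $\beta/r=s/r-1\ge\alpha+\beta$ and $\alpha<0$, so the last term is at most $2\alpha(\alpha+\beta)$. In both cases

$$Q\le3\alpha^2+4|\alpha\beta|+\beta^2\le(2+\sqrt5)(\alpha^2+\beta^2).\qquad∎$$

The constant $2\kappa-1$ of Theorem 4.1 is exact among runs with small relative steps. We call a run *$\delta$-slow* if all the ratios $y^k_l/x^k_l$ and $x^{k+1}_l/x^k_l$ lie in $[1-\delta,1+\delta]$ for large $k$.

**Corollary 5.2.** *Let $h$ be a kernel with $\kappa>\frac12$. Consider problems satisfying (A) and constant steps with $2c\max\{\bar c_1,\bar c_2\}\le1-K\mu$.*

*(i) If $K>2\kappa-1$, there is $\delta>0$, depending only on $h$ and $K$, such that every $\delta$-slow run converges to a solution.*

*(ii) If $0<K<2\kappa-1$, then for every $\delta>0$ and all sufficiently small $\mu$ there is a problem with a $\delta$-slow run that does not converge.*

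*Proof.* With $\alpha,\beta$ as above, Taylor's formula gives

$$Q=(\kappa-1)(\alpha^2+\beta^2)+2\kappa\alpha\beta+O(|\alpha|^3+|\beta|^3).$$

The quadratic part is at most $(2\kappa-1)(\alpha^2+\beta^2)$. Choose $K'\in(2\kappa-1,K)$. For small $\delta$, all late iterations of a $\delta$-slow run are $K'$-admissible, and Theorem 3.2 gives (i). Part (ii) follows from Theorem 4.1. ∎

**Remark 5.3.** We have not determined the exact coefficient for arbitrary runs. For the entropy kernel it lies between 1 and 2. Theorem 4.1 is proved only for small $\mu$, and its dimension grows as $\mu\to0$. The bifunction (4.13) is not affine in its second argument, so the theorem does not settle the case of complementarity problems treated in [2, Section 5].
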